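\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\g}{\mathbf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\Capa}{\mathrm{Cap}}
\title{The Number of Reads for DNA Channels\\at Low Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the joint symmetric information rate $J_t$ of $t$ reads of the quaternary insertion--deletion--substitution channel as the substitution noise becomes total. The insertion and deletion probabilities are fixed, with sum strictly between zero and one. The substitution probability is $\frac34(1-\sqrt\gamma)$, where $\gamma\to0$ after the blocklength has tended to infinity. If $t=\gamma^{-s}$ and $k=\lfloor s\rfloor$, then $J_t=(t\gamma^{k+2})^{2^{-k}}$ up to a fixed power of $L=\ln(1/\gamma)$, uniformly in $t$. Thus one read carries about $\gamma^2$ bits per nucleotide, and each further factor $1/\gamma$ in the number of reads takes a square root of the rate. Every fixed rate between zero and two bits requires $\gamma^{-\log_2(L/\ln L)+O(1)}$ reads, whereas order $1/\gamma$ suffices without insertions and deletions. The converse for this threshold holds for all codes. At the rates $6/\ell$, $\ell\ge4$, fixed-degree MacKay--Neal codes attain it under block-MAP decoding. The proof combines a short summary of the low-order read statistics with a cascade of filters built from input symbols that are already known.
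\end{abstract}

\section{Introduction}
A noisy DNA reader can be compensated by reading the same strand many times. With substitutions alone, the reads can be compared position by position, and a number of reads proportional to the inverse signal-to-noise ratio (SNR) gives a constant rate. The queue insertion--deletion--substitution (IDS) model~\cite{Maarouf} removes this correspondence. The receiver must then find the alignment from the same weak signal that it is trying to decode.

Kasai~\cite[Thm.~1]{Kasai} proves a coding theorem for this model. Let $J_t$ be the joint symmetric information rate (SIR) of $t$ reads. For each integer $\ell\ge4$, the $(\ell,3,3)$ MacKay--Neal (MN) ensemble, with one bit fixed and a known uniform offset, has limiting rate $6/\ell$. If $6/\ell<J_t$, its average block error under maximum a posteriori (MAP) decoding is $O(1/n)$ at length $n$. The explicit lower bound given there for checking this condition does not improve with $t$, and it vanishes at low SNR. We ask how many reads make the condition true when each read is very noisy.

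Several works study the value of additional reads. For a fixed memoryless channel, the information in $t$ views approaches its limit exponentially fast~\cite{RW}. Repeated deletion channels are analyzed at small deletion probability in~\cite{HM}. At a fixed deletion probability, a number of reads independent of the length permits coding at rates near the maximum~\cite{BLS} and approximate recovery of a random string~\cite{CP,CDLSS}. Single-read rates of independent inputs at high deletion probability are studied in~\cite{JP,Cubic}. These results concern other limits. We know of no earlier determination of the SNR dependence of the multi-read IDS rate.

A related problem with a known answer is multi-reference alignment, where every observation undergoes one unknown cyclic shift. Generic signals then need order $\mathrm{SNR}^{-3}$ observations, because moments of order three are necessary and sufficient~\cite{PWBRS}. We prove that no fixed power of the SNR suffices when the shift drifts along the read, and we find the rate supported by each power.

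\subsection{Main theorem: a square root for each power of the SNR}
Write the substitution probability as $p_S=\frac34(1-\rho)$ with $\rho>0$, and call $\gamma=\rho^2$ the SNR. Set
\begin{equation}\label{eq:alpha}
 L=\ln\frac1\gamma,\qquad s_*=\log_2\frac{L}{\ln L},\qquad
 \alpha(s)=2^{-k}(k+2-s)\quad\text{for }k=\lfloor s\rfloor,\ s\ge0 .
\end{equation}
The function $\alpha$ is the convex, piecewise linear interpolation of the values $\alpha(k)=2^{1-k}$. Let $\Capa_t$ denote the capacity with $t$ reads.

\begin{theorem}[Information rate at low SNR]\label{thm:main}
Fix insertion and deletion probabilities with $0<p_I+p_D<1$. There are $C,\gamma_0>0$ and a function $\varepsilon(\gamma)\to0$ as $\gamma\to0$, depending only on $p_I,p_D$, with the following properties. Let $0<\gamma<\gamma_0$, let $t$ be any positive integer, and write $t=\gamma^{-s}$.
\begin{enumerate}
\item[(i)] $L^{-C}\gamma^{\alpha(s)}\le J_t\le L^{C}\gamma^{\alpha(s)}$.
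\item[(ii)] If $s\le s_*-C$, then $\Capa_t\le1/L$.
\item[(iii)] If $s\ge s_*+C$, then $J_t\ge2-\varepsilon(\gamma)$.
\end{enumerate}
\end{theorem}

Up to logarithmic factors, $1,\gamma^{-1},\gamma^{-2},\gamma^{-3},\dots$ reads therefore give the rates $\gamma^2,\gamma,\gamma^{1/2},\gamma^{1/4},\dots$. Parts (ii) and (iii) locate the passage from rate zero to rate two within a factor polynomial in $1/\gamma$. The threshold $\gamma^{-s_*}$ itself grows faster than every such polynomial.

\begin{corollary}[Reads needed by MN codes and by all codes]\label{cor:mn}
Fix $p_I,p_D$ as in Theorem~\ref{thm:main} and a sufficiently small $\gamma$. For any fixed $t\ge\gamma^{-s_*-C}$, each of the MN ensembles of~\cite{Kasai} with $\ell\ge4$ has average block-MAP error $O(1/n)$. For $t\le\gamma^{-s_*+C}$, no sequence of codes with limiting rate above $1/L$ has vanishing block error.
\end{corollary}

All rates are in bits per stored nucleotide, and the blocklength tends to infinity before $\gamma$ tends to zero. Part (i) concerns uniform input; we do not determine the corresponding exponent of $\Capa_t$. The constants are not optimized, so the theorem describes a scaling law and gives no read count for a particular sequencer.

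\subsection{From worst-case reconstruction to information rates}
The closest results concern exact reconstruction of a worst-case string of length $n$ from deletion traces. Burudgunte, Valiant, and Wang~\cite{BVW} prove that quasipolynomially many traces suffice. They observe that a window of length $D$ blurs positions by about $\sqrt D$, and they pass through $\log\log n$ scales using products of trace symbols and deconvolution. Our proof uses this idea of repeated squaring. The best upper bound we know is $\exp((\log n)^{3+o(1)})$~\cite{OAIupper}, and a lower bound $n^{\Omega(\log\log n)}$ is proved in~\cite{OAIlower}. The latter has the same form as our threshold. It concerns exact recovery of worst-case strings, while a bound on an information rate must control almost all inputs.

Two additional estimates give matching exponents here. In the converse, all statistics outside a small explicit class are determined by a short summary of the input. In the lower bound, each scale costs one additional output symbol in a product; in~\cite{BVW}, the order of the statistic can triple at each scale. The saving is possible because a random known prefix provides filters with a flat total spectrum.

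The remaining techniques are established. Known symbols serve as synchronization references in watermark codes~\cite{DM}. Approximate alignment by correlating local sums is used for random strings in~\cite{HPPZ}. The fractional linear generating function of the channel is the basis of mean-based reconstruction~\cite{DOS,NP}. Bounding a divergence by differences of moments is standard in multi-reference alignment~\cite{PWBRS}.

\subsection{Proof outline}
Section~\ref{sec:converse} reveals boundaries about every $\gamma^{-2}$ input symbols and expands the law of a read in products of output symbols. A gap of $g$ outputs between two factors is smooth on the scale $\sqrt g$. If one scale greatly exceeds the product of all smaller ones, the expected product can be computed from few input statistics. Otherwise the successive scales can at most square. Such products have small total energy.

Section~\ref{sec:lower} follows the same scales in the other direction. Given the preceding input, each read is aligned to within about $1/\gamma$ positions. Multiplying by one more output symbol improves the resolution from $w$ to about $\sqrt w$, at a cost of $1/\gamma$ in variance. Section~\ref{sec:proof} combines the bounds. Three supporting lemmas about the channel are proved in the appendix.

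\section{Channel, kernels, and rates}\label{sec:model}
\begin{definition}[Queue IDS channel]
Identify the four nucleotides with $\A=\mathbb F_2^2$. The input symbols are served in order by independent steps. With probability $p_I$, a step emits a uniform symbol and leaves the current input in place. With probability $p_D$, it removes that input and emits nothing. With probability $p_T=1-p_I-p_D$, it removes the input and \emph{transmits} it. A transmitted symbol is a \emph{copy} of the input with probability $\rho$, and is an independent uniform symbol otherwise. The read ends when no input remains.
\end{definition}
This is the channel of~\cite[Def.~1]{Kasai} with $p_S=\frac34(1-\rho)$. Let $Y^{[t]}$ consist of $t$ conditionally independent reads of $X^m$. For uniform input, put $J_{m,t}=I(X^m;Y^{[t]})/m$ and $J_t=\lim_mJ_{m,t}$. Put $\Capa_t=\limsup_m\max I(X^m;Y^{[t]})/m$, with the maximum over input laws. With $\lambda=(1-p_D)/(1-p_I)$, the bracket in~\cite[Lemma~1]{Kasai} gives, for every $m$,
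\begin{equation}\label{eq:bracket}
 J_{m,t}-\frac tm\log_2\bigl(e(1+\lambda m)\bigr)\le J_t\le J_{m,t}.
\end{equation}
Revealing the output boundaries of consecutive input blocks makes the channel memoryless on blocks, so also $\Capa_t\le\max I(X^m;Y^{[t]})/m$ for every $m$. The rate $J_t$ is nondecreasing in $t$. It is subadditive in $t$ because the reads are conditionally independent.

Throughout, $c,C$ are positive constants depending only on $p_I,p_D$, and $\gamma$ is sufficiently small. The notation $o(1)$ refers to $\gamma\to0$ and is uniform in the other parameters. An unmarked norm is Euclidean. We identify a sequence on $\mathbb Z$ with its generating function and write $\widehat f(\theta)=f(e^{\mathrm i\theta})$.

For an infinite input, let $V_j$ be the number of inputs removed once the $j$th output has been emitted. This is a random walk. Its step law $\psi$, the part $\vartheta$ of that law corresponding to a transmission, and the law $\varphi$ of the output length of one input are
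\begin{equation}\label{eq:pgf}
 \psi(z)=\frac{p_I+p_Tz}{1-p_Dz},\qquad
 \vartheta(z)=\frac{p_Tz}{1-p_Dz},\qquad
 \varphi(\zeta)=\frac{p_D+p_T\zeta}{1-p_I\zeta}.
\end{equation}
The mean step is $\mu=1/\lambda$. Define $P_g=\vartheta*\psi^{*g}$. Thus $P_g(d)$ is the probability that, after $g$ outputs are skipped, the next output transmits the input $d$ places ahead. Let $R_g(d)$ be the probability that $d$ inputs emit exactly $g$ symbols, with $R_g(d)=0$ for $d<0$.

\begin{lemma}[Smoothness of the kernels]\label{lem:smooth}
Let $b=b(g)$ be the power of two with $b\le\sqrt{g+1}<2b$, and let $F$ be $P_g$ or $R_g$. Then $\max_dF(d)\le C/\sqrt{g+1}$, and $F(d)\le e^{-L^5}$ unless $0\le d<L^6b^2$. On any set of at most $4b$ consecutive integers, $F$ is within $e^{-L^5}$ of a real polynomial of degree at most $L^6$.
\end{lemma}

We also use hypercontractivity~\cite[Thm.~9.21]{OD}. A polynomial $f$ of degree at most $r$ in independent uniform signs satisfies
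\begin{equation}\label{eq:hyper}
 (\E|f|^p)^{1/p}\le(p-1)^{r/2}(\E|f|^2)^{1/2},\qquad p\ge2 .
\end{equation}
By Minkowski's inequality, the same bound holds for the Euclidean norm of a vector of such polynomials.

\section{Short summaries of the read distribution}\label{sec:converse}
We bound the information in many reads by giving the receiver a summary of the input. The summary must be short, and it must predict the law of one read so well that $t$ reads add little. We first identify the statistics that determine this law.

\subsection{Patterns and their energy}
Fix a block length $m$ with $\gamma^{-1/4}\le m\le\gamma^{-2}$. The length of a read $Y$ is independent of the input. Call a length $n$ \emph{typical} if $R_n(m)\ge e^{-L^3}$. Chernoff's bound shows that typical lengths satisfy $n/m=\lambda+o(1)$, and that the other lengths have total probability at most $e^{-L^3/2}$.

Fix a typical $n$. A \emph{pattern} $\omega$ of order $r$ consists of output positions $j_1<\dots<j_r$ and nontrivial characters $\chi_1,\dots,\chi_r$ of $\A$. Its gaps $g_0,\dots,g_r$ count the unmarked outputs before, between, and after these positions. Expanding in characters gives
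\begin{equation}\label{eq:expansion}
 Z_x(y):=4^n\,\Prob(Y=y\mid X^m=x,|Y|=n)
 =1+\sum_{r\ge1}\ \sum_{\omega\text{ of order }r}\rho^rM_\omega(x)\prod_{a=1}^r\chi_a(y_{j_a}),
\end{equation}
where, with $i_0=0$,
\begin{equation}\label{eq:moment}
 M_\omega(x)=\frac1{R_n(m)}\sum_{1\le i_1<\dots<i_r\le m}
 R_{g_r}(m-i_r)\prod_{a=0}^{r-1}P_{g_a}(i_{a+1}-i_a)\prod_{a=1}^r\chi_a(x_{i_a}).
\end{equation}
Indeed, a product of characters has mean zero unless every marked output is a copy. The coefficients in \eqref{eq:moment} are conditional probabilities of disjoint events, so $|M_\omega|\le1$. The \emph{energy} of $\omega$ under a given input law is $\gamma^r\E M_\omega(X^m)^2$.

\begin{lemma}[Energy under uniform input]\label{lem:energy}
For uniform input, a pattern of order $r\ge1$ has energy at most $(C\gamma)^r\prod_a(g_a+1)^{-1/2}$, where one largest gap is omitted from the product. All patterns of order $r$ together have energy at most $(C\gamma\sqrt m)^r$.
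\end{lemma}

\subsection{Which patterns can be compressed?}
Fix $\Delta\ge L^{14}$. Arrange the scales $b(g_a)$ of a pattern as $b_{(0)}\le\dots\le b_{(r)}$. Call the pattern \emph{compressible} if $1\le r\le L^3$ and, for some $0\le j\le r$,
\begin{equation}\label{eq:compressible}
 L^{14}b_{(j)}\ge\Delta\prod_{a<j}\bigl(L^{14}b_{(a)}\bigr).
\end{equation}
If \eqref{eq:compressible} fails for every $j$, induction gives $L^{14}b_{(j)}<\Delta^{2^j}$. Hence the ordered gaps of an incompressible pattern with $1\le r\le L^3$ satisfy
\begin{equation}\label{eq:squaring}
 g_{(j)}+1\le4\Delta^{2^{j+1}}\quad(0\le j\le r),
 \qquad\text{and so}\qquad cm/L^3\le\Delta^{2^{r+1}}.
\end{equation}
The last inequality holds because the $r+1$ numbers $g_a+1$ sum to $n+1$.

\begin{lemma}[A summary for all compressible patterns]\label{lem:summary}
There is a function $S$ on $\A^m$, taking at most $\exp(L^Cm/\Delta)$ values, with the following property. For every typical $n$ and compressible $\omega$, the moment $M_\omega$ is uniformly within $e^{-L^5/2}$ of a function of $S$.
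\end{lemma}
\begin{proof}
We first define $S$. A \emph{label} is one of five functions on $\mathbb Z$: the indicators of $\{0\}$ and $\{m\}$, and the three functions $i\mapsto\chi(x_i)$ extended by zero outside $[1,m]$. A $b$-interval is a set of integers $[qb,(q+1)b)$ with $q\ge0$. Take $l\ge0$ and powers of two $B\le m$ and $b_1,\dots,b_l$ such that
\begin{equation}\label{eq:admissible}
 \prod_{a=1}^l(L^{14}b_a)\le L^{14}B/\Delta .
\end{equation}
Take a $B$-interval $\I_0$ meeting $[0,m]$ and $b_a$-intervals $\I_a$ meeting $[0,L^6b_a^2)$. Take labels $f_0,\dots,f_l$ and integers $0\le\nu_a\le2L^6$. The summary lists, for all these choices, the sums
\begin{equation}\label{eq:cluster}
 \sum_{i\in\I_0}\sum_{d_1\in\I_1}\cdots\sum_{d_l\in\I_l}
 i^{\nu_0}d_1^{\nu_1}\cdots d_l^{\nu_l}\prod_{a=0}^lf_a(i+d_1+\dots+d_a).
\end{equation}
For fixed $B,b_1,\dots,b_l$, their number is at most
\[
 \frac{CL^6m}{B}\prod_{a=1}^l(CL^{12}b_a)\le\frac{CL^{20}m}{\Delta}(CL^{-2})^l .
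\]
Each scale has at most $CL$ possible values. Summing over the scales and over $l$ leaves at most $CL^{21}m/\Delta$ sums. Since $l\le CL$, each is an integer of magnitude at most $e^{CL^8}$. This bounds the range of $S$.

Now regard the sum in \eqref{eq:moment} as a chain of $r+2$ labeled positions, the first fixed at $0$ and the last at $m$. Consecutive positions are joined by $r+1$ kernels. Choose $j$ as in \eqref{eq:compressible} and put $B=b_{(j)}$. Call the $j$ links with the smallest scales short, and the others long. Removing the long links splits the chain into clusters. Each cluster satisfies \eqref{eq:admissible}, and its scales sum to at most $B$.

Parametrize each cluster by its first position $i$ and its link lengths $d_a$. Partition these variables into the intervals above, and discard terms whose $d_a$ lies in none of them. On a product of intervals, the argument of a short link ranges over $b_a$ consecutive integers. The argument of a long link has the form $i'-i-\sum_ad_a$ and ranges over at most $3B$ consecutive integers. Lemma~\ref{lem:smooth} therefore replaces every kernel by a polynomial.

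Each variable occurs in at most two kernels. After expansion in monomials, the sum is thus a linear combination of products of the sums \eqref{eq:cluster}, with coefficients independent of $x$. At most $(m+1)^r=e^{O(L^4)}$ terms have nonzero labels, and each has changed by at most $2(r+1)e^{-L^5}$. Division by $R_n(m)\ge e^{-L^3}$ gives the stated accuracy.
\end{proof}

\subsection{From summaries to information bounds}
Let $\mathcal E_n$ be the total energy of the incompressible patterns of positive order. Write $Z=Z_{X^m}(y)$, where $y$ is uniform on $\A^n$ and independent of $X^m$.

\begin{lemma}[Block information]\label{lem:block}
For every input law and every $t\le e^{L^2}$,
\[
 I(X^m;Y^{[t]})\le\frac{L^Cm}{\Delta}+1+Ct\max_{n\text{ typical}}\bigl\{\mathcal E_n+\Prob(Z<1/2)\bigr\}.
\]
\end{lemma}
\begin{proof}
Conditional independence of the reads gives $I(X^m;Y^{[t]})\le H(S)+tI(X^m;Y\mid S)$. Condition on the read length. Atypical lengths contribute at most $2me^{-L^3/2}$ to $I(X^m;Y\mid S)$.

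For a typical length, form $\widetilde Z$ from \eqref{eq:expansion} by keeping the constant and the compressible patterns, with their moments replaced as in Lemma~\ref{lem:summary}. There are $e^{O(L^4)}$ such patterns. Parseval's identity in $y$ gives $\E(Z-\widetilde Z)^2\le\mathcal E_n+e^{-L^4}$.

Put $Z'=\max\{\widetilde Z,1/2\}$ and $\overline Z=\E[Z\mid S,y]$. Both are functions of $(S,y)$. The conditional information in nats is
\[
 \E\Bigl[Z\ln\frac Z{\overline Z}\Bigr]
 \le\E\Bigl[Z\ln\frac Z{Z'}-Z+Z'\Bigr]
 \le\E\frac{(Z-Z')^2}{Z'}
 \le4\E(Z-\widetilde Z)^2+\Prob(Z<1/2).
\]
The first inequality adds the mean of the nonnegative quantity $\overline Z\ln(\overline Z/Z')-\overline Z+Z'$. The second uses $\ln a\le a-1$. The third uses $|Z-Z'|\le|Z-\widetilde Z|+\frac12\one\{Z<1/2\}$. After multiplication by $t$, the exponentially small terms sum to less than one.
\end{proof}

\begin{proposition}[Converse bounds]\label{prop:converse}
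The upper bound in Theorem~\ref{thm:main}(i) and the statement of Theorem~\ref{thm:main}(ii) hold.
\end{proposition}
\begin{proof}
For uniform input, take $m=\lfloor\gamma^{-2}L^{-26}\rfloor$, $k=\lfloor s\rfloor$, and $\Delta=L^{-30}\gamma^{-\alpha(s)}$. If $\Delta<L^{14}$, the bound follows from $J_t\le2$. Otherwise $2^k\le L$, so $t\le e^{L^2}$. By the definition of $\alpha$,
\begin{equation}\label{eq:Delta}
 \Delta^{2^k}=\frac{L^{-30\cdot2^k}}{t\gamma^{k+2}}\le L^{-30}\gamma^{-2}.
\end{equation}
The order-$r$ part of $Z$ has degree at most $4r$ in the bits of $X^m$ and $y$, written as signs. Its second moment is at most $(CL^{-13})^r$ by Lemma~\ref{lem:energy}. Apply \eqref{eq:hyper} with $p=L^3$ and sum over $r$. The $p$-norm of $Z-1$ is $o(1)$, so $\Prob(Z<1/2)\le e^{-L^3}$. Orders above $L^3$ have total energy at most $e^{-L^3}$.

Consider an incompressible pattern of order $1\le r\le L^3$. Comparing \eqref{eq:squaring} with \eqref{eq:Delta} shows that $r\ge k$. There are at most $(r+1)!\le(2L^3)^r$ orderings of its gaps, and the largest gap is determined by the others. Sum the bound of Lemma~\ref{lem:energy} over the remaining gaps. The sum of $(g_{(j)}+1)^{-1/2}$ is at most $4\Delta^{2^j}$ for $j<k$, by \eqref{eq:squaring}, and at most $C\sqrt m$ for $k\le j<r$. Thus order $r$ contributes at most
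\[
 (CL^3\gamma)^r\Delta^{2^k-1}m^{(r-k)/2}\le2^{k-r}(CL^3\gamma)^k\Delta^{2^k-1}.
\]
Using \eqref{eq:Delta} and $2^k\ge k+1$, we obtain
\[
 \frac{t\mathcal E_n}m\le\frac{CL^{26}(CL^3)^kL^{-30\cdot2^k}}{\Delta}+\frac1m\le\frac1\Delta+\frac1m .
\]
Since $\alpha\le2$, Lemma~\ref{lem:block} and \eqref{eq:bracket} give $J_t\le L^C\gamma^{\alpha(s)}$.

For arbitrary input, take $m=\lfloor\gamma^{-1/3}\rfloor$. A read contains at most $m$ transmissions, so $Z\ge(1-\rho)^m\ge1/2$. Let $\Delta\ge L^{14}$ be a fixed power of $L$ for which the first term in Lemma~\ref{lem:block} is at most $m/(2L)$. Let $k$ be the largest integer with $\Delta^{2^k}\le\gamma^{-1/4}$. Then $k=s_*-O(1)$, and \eqref{eq:squaring} again excludes incompressible patterns of orders $1\le r<k$.

For $k\le r\le L^3$, count the gaps as before and use $|M_\omega|\le1$. Order $r$ contributes at most
\[
 (CL^3\gamma)^r\Delta^{2^{k+1}}m^{r-k}\le2^{k-r}(CL^3\gamma)^k\gamma^{-1/2}.
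\]
Higher orders contribute at most $\sum_{r>L^3}(3\gamma n)^r\le e^{-L^3}$. Since $(CL^3)^k=e^{O(\ln^2L)}$, we have $\mathcal E_n\le\gamma^{k-1}$. If $s\le k-1$, it follows that $\Capa_t\le1/(2L)+C/m\le1/L$.
\end{proof}

\section{Sharpening the alignment with known symbols}\label{sec:lower}
The chain rule for mutual information allows us to estimate a portion of the input with all earlier symbols given. We use those symbols first to align each read approximately, and then to build a statistic whose mean depends almost entirely on the desired portion.

In this section the input is uniform, and
\[
 m=\lfloor e^{2L^2}\rfloor,\qquad T=4\lceil\gamma^{-2}L^{20}\rceil,\qquad v=\lceil L^2\sqrt T\rceil .
\]
Fix a nontrivial character $\chi$. Put $u_i=\chi(X_i)$ for $1\le i\le m$, and $u_i=0$ otherwise. The receiver pads each read with independent uniform symbols, which adds no information. Let $\xi_j$ be $\chi$ of the $j$th symbol of a padded read. We may continue the walk $V_j$ beyond $m$. Then $\xi_j=u_{V_j}$ if step $j$ is a copy and $V_j\le m$, and $\xi_j$ is a fresh uniform sign otherwise.

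\subsection{An initial alignment}
\begin{lemma}[Alignment by one correlation test]\label{lem:align}
Let $n_\circ$ be an integer with $2\mu T\le n_\circ\le m-3v$. There is a stopping time $\tau$ of $(\xi_j)$, whose rule uses only the $u_i$ with $i\le n_\circ+v$, such that $\Prob(|V_\tau-n_\circ|>2v)\le e^{-L^2}$.
\end{lemma}
\begin{proof}
Put $j_1=\lceil2m/\mu\rceil$ and $c_0=\vartheta(1)/2$. Let $\tau$ be the first $j\in[T,j_1]$ at which the score
\[
 \Sigma_j=\sum_{a=0}^{T-1}\xi_{j-a}\sum_{i:\,|i-n_\circ+\mu a|\le v}u_i
\]
is at least $c_0\rho T/2$. If there is none, let $\tau=j_1$.

By Bernstein's inequality and a union bound, the following hold up to time $j_1$, except with probability $e^{-cL^4}$. First, $|V_j-V_{j-a}-\mu a|\le v/4$ for all $0\le a\le\min\{j,T\}$. Second, any $T$ consecutive steps contain at least $c_0\rho T$ copies. Condition on such a walk and on its copy indicators.

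The score is now a polynomial of degree two in independent signs. Its constant term counts the copies with $|V_{j-a}-n_\circ+\mu a|\le v$. This count is zero if $|V_j-n_\circ|>2v$. At the first $j$ with $V_j\ge n_\circ$, which lies in $[T,j_1]$, it is at least $c_0\rho T$.

Each input is copied at most once, so each nonconstant monomial has coefficient at most two. The variance is therefore at most $2T(2v+1)$. Since $\rho T/\sqrt{Tv}\ge L^4$, inequality \eqref{eq:hyper} with $p=L^3$ bounds the probability of a deviation of at least $c_0\rho T/2$ by $e^{-L^3}$. A union bound over $j\le j_1$ finishes the proof.
\end{proof}

Define $\pi(i)=\Prob(V_\tau=i\mid u)$ for $|i-n_\circ|\le2v$, and $\pi(i)=0$ otherwise. This sequence depends only on the $u_i$ with $i\le n_\circ+2v$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:mass}
 \sum_i\pi(i)\ge1-e^{-L^2/2}.
\end{equation}

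For a tuple of gaps $\g=(g_0,\dots,g_k)$, let $\xi_\g$ be the product of the $k+1$ signs at times $\tau+\sum_{b\le a}(g_b+1)$, $0\le a\le k$. We call $k$ the \emph{level}. Define sequences on the input positions by
\[
 K_{(g_0)}=P_{g_0}*\pi,\qquad K_{(\g,g)}=P_g*(uK_\g),
\]
where $uK_\g$ is a pointwise product. The strong Markov property gives
\begin{equation}\label{eq:mean}
 \E\bigl[\xi_\g\one\{|V_\tau-n_\circ|\le2v\}\bigm|u\bigr]=\rho^{k+1}\langle K_\g,u\rangle .
\end{equation}
For real weights $W=(W_\g)$ at level $k$, write $\xi_W=\sum_\g W_\g\xi_\g$ and $K_W=\sum_\g W_\g K_\g$. All gaps below are at most a fixed constant times $T$.

\begin{lemma}[Mean and variance of a weighted statistic]\label{lem:variance}
Let $k\le2\log_2L$. With probability $1-o(1)$ over $u$, every $W$ at level $k$ satisfies
\[
 \bigl|\E[\xi_W\mid u]-\rho^{k+1}\langle K_W,u\rangle\bigr|\le e^{-L^2/3}\|W\|,
 \qquad \E[\xi_W^2\mid u]\le L^{C(k+1)}\|W\|^2 .
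\]
\end{lemma}
\begin{proof}
There are $e^{O(L\ln L)}$ gap tuples, so $|\xi_W|\le e^{O(L\ln L)}\|W\|$. Together with \eqref{eq:mass} and \eqref{eq:mean}, this proves the first bound. It also shows that failed alignment contributes $o(\|W\|^2)$ to the second moment.

Fix $i$ with $|i-n_\circ|\le2v$, and start a read with $i$ inputs removed. Consider the conditional means, given $u$, of all products of at most $2k+2$ of its first $\lfloor LT\rfloor$ signs. Let $U_i$ be the Euclidean norm of this vector of means. Orthogonality of the monomials in $u$ and Lemma~\ref{lem:smooth} give
\[
 \E U_i^2\le\sum_{r=0}^{2k+2}\Bigl(\gamma\sum_{g\le LT}\|P_g\|^2\Bigr)^r
 \le\sum_{r=0}^{2k+2}L^{11r}.
\]
Apply \eqref{eq:hyper} with $p=L$. Except with probability $e^{-2L}$, we have $U_i\le L^{C(k+1)}$. There are at most $e^{3L/2}$ values of $i$, so this holds for all of them with probability $1-o(1)$.

Expand $\xi_W^2$ in monomials of the signs following $\tau$. Its degree is at most $2k+2$. Distinct gap tuples give distinct monomials of $\xi_W$, so \eqref{eq:hyper} with $p=4$ bounds the norm of the coefficient vector of $\xi_W^2$ by $3^{k+1}\|W\|^2$. Cauchy--Schwarz gives $\E[\xi_W^2\mid u,V_\tau=i]\le3^{k+1}\|W\|^2U_i$, as required.
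\end{proof}

\subsection{One more factor takes a square root of the resolution}
Weighting the possible values of one gap applies a convolution filter to the input positions. The next lemma describes the filters available. Part (a) is inexpensive but smooths on the scale $\sqrt D$. Part (b) removes the smoothing at an exponential cost and will be used only once, with $D\le L$.

\begin{lemma}[Available filters]\label{lem:filter}
For every sufficiently large integer $D$, there are an integer $d_D\in[cD,CD]$ and a probability mass function $h_D$ on $\mathbb Z$ with the following properties. The mass of $h_D$ outside $[-w,w]$ is at most $Ce^{-cw/\sqrt D}$ for every $w>0$. In each case below there is a linear map $f\mapsto(a_g)_{0\le g\le CD}$.
\begin{enumerate}
\item[(a)] For $f$ supported in $[d_D,d_D+D]$, we have $\sum_ga_gP_g=h_D*f$ and $\|a\|\le C\|f\|$.
\item[(b)] For $f$ supported in $[1,D+1]$, we have $\|\sum_ga_gP_g-f\|_1\le Ce^{-D}\|f\|$ and $\|a\|\le e^{CD}\|f\|$.
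\end{enumerate}
\end{lemma}

\begin{definition}[Realizing a kernel]
Let $h\ge0$ have total mass at most one, and let $\I$ be an interval. Level $k$ \emph{realizes} $h$ on $\I$ with cost $\Lambda$ and error $\epsilon$ if there is a linear map $f\mapsto W(f)$, from sequences supported in $\I$ to weights at level $k$, such that
\[
 \|W(f)\|^2\le\Lambda\|f\|^2,\qquad\|K_{W(f)}-h*f\|_1\le\epsilon\|f\| .
\]
\end{definition}

\begin{lemma}[Sharpening step]\label{lem:step}
Let $w$ be a sufficiently large integer, and let $D\ge w\ln^2w$ be a multiple of four. Let $(h',d,A)$ be either $(h_D,d_D,C)$ or $(\delta_0,1,e^{CD})$, according to the two parts of Lemma~\ref{lem:filter}. For an integer $n'$, put
\[
 \I'=[n',n'+D/4],\qquad\I=[n'-d-D/2,\ n'-d-D/4],
\]
and assume $\I\subseteq[1,m]$. Let $h$ be independent of the signs $u_i$ in $\I$ and have mass at least $1-w^{-10}$ on $[-w,w]$.

Outside an event of probability at most $1/w$, the following holds. If level $k$ realizes $h$ on $\I$ with cost $\Lambda$ and error $\epsilon$, then level $k+1$ realizes $h'$ on $\I'$ with cost $CA^2\Lambda w/D$ and error $C\sqrt D(\epsilon+w^{-9})$. The new weights are computed from the old weights, $h$, and the signs in $\I$.
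\end{lemma}
\begin{proof}
Put $\beta=(h\one_{[-w,w]})*\one_{[-2w,2w]}$. Then $0\le\beta\le1$, its support lies in $[-3w,3w]$, and $\|\beta\|^2\ge w/2$. Choose $N=\lfloor D/(28w)\rfloor$ disjoint intervals $[i_j-3w,i_j+3w]$ inside $\I$. Define
\[
 F_j(i)=u_i\beta(i-i_j),\qquad
 \Gamma(\theta)=\frac1{N\|\beta\|^2}\sum_{j=1}^N|\widehat F_j(\theta)|^2 .
\]
We first show that this total spectrum is flat. Given $h$ and $\theta$, the variables $|\widehat F_j(\theta)|^2/\|\beta\|^2$ are independent and have mean one. Hoeffding's inequality gives them a uniform exponential tail. Bernstein's inequality then gives $\Prob(|\Gamma(\theta)-1|>1/4)\le2e^{-cN}$. The trigonometric polynomial $\Gamma$ has degree at most $6w$ and is bounded by $7w$, so $|\Gamma'|\le Cw^2$. A grid of $Cw^2$ points shows that $\sup|\Gamma-1|\le1/2$, except with probability $Cw^2e^{-cN}\le1/w$.

On this event, $Q=\sum_{q<N}(1-\Gamma)^q$ satisfies $|Q|\le2$ and $|Q\Gamma-1|\le2^{-N}$. Its degree is at most $6wN\le D/4$. For $f$ supported in $\I'$, define real sequences $f_j$ by
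\[
 \widehat f_j=\frac{\widehat f\,Q\,\overline{\widehat F_j}}{N\|\beta\|^2}.
\]
Since $\I'-\I=[d+D/4,d+3D/4]$, each $f_j$ is supported in $[d,d+D]$. Parseval's identity gives
\begin{equation}\label{eq:bezout}
 \sum_j\|f_j\|^2\le\frac{C\|f\|^2}{Nw},\qquad
 \Bigl\|\sum_jf_j*F_j-f\Bigr\|_1\le C\sqrt D\,2^{-N}\|f\| .
\end{equation}
For the second bound, the difference has transform $(Q\Gamma-1)\widehat f$ and a support of size $O(D)$.

Apply Lemma~\ref{lem:filter} to each $f_j$, obtaining coefficients $a_{j,g}$. With $\phi_j=\one_{[i_j-2w,i_j+2w]}$, define the new weights by
\[
 W'_{(\g,g)}=W_\g\Bigl(\sum_ja_{j,g}\phi_j\Bigr).
\]
The $\phi_j$ have disjoint supports. Therefore $\|W'\|^2\le5w\Lambda A^2\sum_j\|f_j\|^2\le CA^2\Lambda\|f\|^2/N$, which is the stated cost.

For the error, put $\Psi_j=\sum_ga_{j,g}P_g$. Linearity gives $K_{W'}=\sum_j\Psi_j*(uK_{W(\phi_j)})$. We have
\[
 \|uK_{W(\phi_j)}-F_j\|_1\le\epsilon\sqrt{5w}+5w^{-9},\qquad
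 \|\Psi_j-h'*f_j\|_1\le Ce^{-D}\|f_j\|,\qquad
 \|\Psi_j\|_1\le C\sqrt D\|f_j\| .
\]
Also $\|F_j\|_1\le7w$, and \eqref{eq:bezout} gives $\sum_j\|f_j\|\le C\|f\|/\sqrt w$. Replace $uK_{W(\phi_j)}$ by $F_j$, then $\Psi_j$ by $h'*f_j$, and finally use the second bound in \eqref{eq:bezout}. The result is
\[
 \|K_{W'}-h'*f\|_1\le C\bigl(\sqrt D(\epsilon+w^{-9})+\sqrt w\,e^{-D}+\sqrt D\,2^{-N}\bigr)\|f\| .
\]
Both $e^{-D}$ and $2^{-N}$ are at most $w^{-10}$, which completes the proof.
\end{proof}

\subsection{From the cascade to information rates}
\begin{proposition}[Achievable rates]\label{prop:lower}
There is a constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $k\ge1$, and let $D$ be a multiple of four with $L^{15}/\gamma\le D\le T$. If $t\ge L^{C(k+1)}\gamma^{-k-2}/D$, then $J_t\ge L^{-12}D^{-2^{-k}}$.
\item[(b)] If $t\ge\gamma^{-s_*-C}$, then $J_t\ge2-o(1)$.
\end{enumerate}
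\end{proposition}
\begin{proof}
We choose the scales, apply Lemma~\ref{lem:step} repeatedly, and then use the chain rule. In part (b), take $D=T$. Put $w_0=3v$, $D_1=D$, and
\[
 w_a=\lceil\sqrt{D_a}\ln^2w_{a-1}\rceil,\qquad D_{a+1}=4\lceil w_a\ln^2w_a\rceil\qquad(a\ge1).
\]
Since $w_0\sim6L^{12}/\gamma$, we have $D_1\ge w_0\ln^2w_0$ and $w_1\le w_0$. Let $k_*$ be the first index with $w_{k_*}\le\sqrt L$. For $1\le a<k_*$,
\[
 \sqrt{w_a}\le w_{a+1}\le\min\{w_a^{2/3},L^4\sqrt{w_a}\}.
\]
It follows that, for $1\le a\le k_*$,
\begin{equation}\label{eq:scales}
 L^{1/4}\le w_a\le L^{11}D^{2^{-a}},\qquad D_{a+1}\le D_a/2 .
\end{equation}
Because $D\le e^{3L}$, at most $\lceil s_*\rceil+1$ steps bring the width below $L^{13}$. A bounded number of further steps bring it below $\sqrt L$. Hence $k_*\le s_*+C$ and $D_{k_*+1}\le L$.

Consider a cascade of $k\le k_*$ steps using Lemma~\ref{lem:filter}(a). In part (b), take $k=k_*+1$ and use Lemma~\ref{lem:filter}(b) in the last step. Given a final left endpoint $n_k$, define $n_{a-1}=n_a-d-D_a/2$, where $d$ is the delay of step $a$. Set $n_\circ=n_0-d_T$. Below we take $n_k=n+w_k$ or $n_k=n$, with $\gamma^{-3}\le n\le m$. The total displacement is between $cT$ and $CT$, so Lemma~\ref{lem:align} applies.

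By Lemma~\ref{lem:filter}(a), level zero realizes $h_T*\pi(n_\circ+\cdot)$ on $[n_0,n_0+T]$ with cost $C$ and error zero. Under \eqref{eq:mass}, this kernel has mass at least $1-w_0^{-10}$ on $[-w_0,w_0]$. It is independent of the signs in $[n_0,n_0+T]$, since $d_T>2v$. Each later smoothing kernel $h_{D_a}$ is deterministic, and its mass outside $[-w_a,w_a]$ is at most $Ce^{-c\ln^2w_{a-1}}\le w_a^{-10}$.

Lemma~\ref{lem:step} thus applies at every step, with total failure probability at most $o(1)+\sum_a1/w_a=o(1)$. For $1\le a\le\min\{k,k_*\}$, level $a$ realizes $h_{D_a}$ on $[n_a,n_a+D_a/4]$ with
\begin{equation}\label{eq:cost}
 \Lambda_a\le Cw_0/D\le L^{13}/(\gamma D),\qquad\epsilon_a\le w_a^{-2}.
\end{equation}
Indeed, $\epsilon_1\le Cw_0^{-8}$. Each later smoothing step multiplies the cost by at most $C/\ln^2w_a\le1$, and it has error $\epsilon_{a+1}\le Cw_a^{-3/2}\ln w_a\le w_{a+1}^{-2}$. In part (b), the last step realizes $\delta_0$ with cost $e^{CL}$ and error $o(1)$.

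The weights and the stopping rule use only signs at positions at most $n_k-D_k/4$. Let $h$ be the final kernel and $\Lambda$ the final cost. For a target $f$, average $\rho^{-k-1}\xi_{W(f)}$ over the $t$ reads. By Lemma~\ref{lem:variance}, for all $u$ outside a set of probability $o(1)$, this estimates $\langle h*f,u\rangle$ with
\begin{equation}\label{eq:estimate}
 \text{bias }o(\|f\|),\qquad
 \text{variance at most }L^{C(k+1)}\gamma^{-k-1}\Lambda\|f\|^2/t .
\end{equation}

\emph{Part (a).} If $k>k_*$, replace $k$ by $k_*$. This lowers the required number of reads and gives width at most $\sqrt L$, which will suffice. By monotonicity, we may use the smallest permitted $t$, so $t\le e^{L^2}$.

Put $w=w_k$, $n_k=n+w$, and $f=\one_{[n+w,n+5w]}$. Since $w\le D_k/16$, this target is allowed, and the estimator uses only the reads and $X^{n-1}$. By \eqref{eq:cost}, the variance in \eqref{eq:estimate} is $o(\|f\|^2)$ when the constant in the hypothesis is large enough.

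The sequence $h*f$ is within $5w^{-9}$, in $\ell^1$, of $\beta=(h\one_{[-w,w]})*f$. This deterministic sequence is supported in $[n,n+6w]$, takes values in $[0,1]$, and has $\|\beta\|^2\ge w/2$. Suppose $n+7w\le m$. By the central limit theorem, $\langle\beta,u\rangle/\|\beta\|$ is asymptotically standard normal. Its sign is therefore asymptotically uniform, is independent of $X^{n-1}$, and is estimated correctly with probability $1-o(1)$. Fano's inequality gives
\[
 I(X_n,\dots,X_{n+7w-1};Y^{[t]}\mid X^{n-1})\ge1-o(1).
\]
Summing over consecutive blocks yields $J_{m,t}\ge(1-o(1))/(7w)$. The boundary cost in \eqref{eq:bracket} is $O(L^2e^{-L^2})$. The claim now follows from \eqref{eq:scales}, or from $w\le\sqrt L$ if $k$ was replaced by $k_*$.

\emph{Part (b).} Take $n_k=n$ and $f=\delta_n$. Since $k\le s_*+C$ and $L^{C(k+1)}\le1/\gamma$, some $t=\lceil\gamma^{-s_*-C}\rceil\le e^{L^2}$ makes the variance in \eqref{eq:estimate} tend to zero. Thus $\chi(X_n)$ is recovered from the reads and $X^{n-1}$ with probability $1-o(1)$. Two distinct nontrivial characters determine $X_n$, so $H(X_n\mid X^{n-1},Y^{[t]})=o(1)$ uniformly for $\gamma^{-3}\le n\le m$. The chain rule and \eqref{eq:bracket} give $J_t\ge2-o(1)$. Monotonicity covers all larger $t$.
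\end{proof}

\section{Proof of the main theorem}\label{sec:proof}
The two cascades have the same exponents. It remains to move the logarithmic factors in Proposition~\ref{prop:lower}(a) from the number of reads to the rate, uniformly in the level.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:converse} gives (ii) and the upper bound in (i). Proposition~\ref{prop:lower}(b) gives (iii).

For a real $s'\ge1$, apply Proposition~\ref{prop:lower}(a) with $k=\lfloor s'\rfloor$ and $D=4\lceil L^{15}\gamma^{-(k+2-s')}\rceil$. Since $k+1\le2s'$, there is a constant $C_0$ such that
\begin{equation}\label{eq:interpolate}
 t\ge(L^{C_0}/\gamma)^{s'}\quad\Longrightarrow\quad J_t\ge L^{-C}\gamma^{\alpha(s')}.
\end{equation}
Given $t=\gamma^{-s}$, put $s'=s/(1+C_0\ln L/L)$, so that $t=(L^{C_0}/\gamma)^{s'}$. Suppose first that $s'\ge1$. The slope of $\alpha$ to the right of $s'$ has magnitude at most $2^{1-s'}$. Hence
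\[
 \alpha(s')-\alpha(s)\le C_0s'2^{1-s'}\frac{\ln L}L\le2C_0\frac{\ln L}L ,
\]
and \eqref{eq:interpolate} proves the lower bound.

If $s'<1$, then $t\le t_1:=\lceil L^{C_0}/\gamma\rceil$. Subadditivity and \eqref{eq:interpolate} at $s'=1$ give
\[
 J_t\ge\frac{J_{t_1}}{\lceil t_1/t\rceil}\ge L^{-C}t\gamma^2=L^{-C}\gamma^{2-s}.
\]
Convexity gives $\alpha(s)\ge2-s$, so the lower bound holds in this case as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mn}]
For small $\gamma$, part (iii) gives $J_t>3/2\ge6/\ell$, which is the hypothesis of~\cite[Thm.~1]{Kasai}. The second statement follows from part (ii) and Fano's inequality.
\end{proof}

\section{Conclusion}
For fixed insertion and deletion probabilities with $0<p_I+p_D<1$, the joint SIR of $\gamma^{-s}$ reads is $\gamma^{\alpha(s)}$ up to logarithmic factors as $\gamma\to0$. A constant rate requires $\gamma^{-s_*+O(1)}$ reads, even with an optimized input law. In this sense the fixed-degree MN ensembles use the optimal number of reads up to a polynomial factor in $1/\gamma$.

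The logarithmic factors in the rate, the bounded term in the threshold exponent, and the capacity exponent below the threshold are not determined here. Our estimator is given the true preceding symbols through the chain rule. Turning it into an efficient decoder for a prescribed code requires a separate argument.

\appendix
\section{Estimates for the channel kernels}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The law $\psi$ has an exponential tail. Since $0<p_I+p_D<1$, it gives positive mass to two consecutive integers. Hence $|\widehat\psi(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$.

Decomposing according to the insertions immediately before a transmission gives $P_g(d+1)=p_T\sum_jp_I^jR_{g-j}(d)$. With $P_{-1}=0$, it follows that
\[
 p_TR_g(d)=P_g(d+1)-p_IP_{g-1}(d+1).
\]
Both kernels therefore satisfy $|\widehat F(\theta)|\le Ce^{-c(g+1)\theta^2}$ and, by Chernoff's bound, $F(d)\le e^{C(g+1)-cd}$. Fourier inversion proves the bound on the maximum, and the second estimate proves the tail bound.

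In the inversion integral, frequencies with $|\theta|>L^3/b$ contribute at most $Ce^{-cL^6}$. Let $d_0$ be a point of the given interval. For the other frequencies, $|(d-d_0)\theta|\le4L^3$. Replacing $e^{-\mathrm i(d-d_0)\theta}$ by its Taylor polynomial of degree $\lfloor L^6\rfloor$ causes an error of at most $Ce^{-L^6}$. Taking real parts gives the required polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The monomials in \eqref{eq:moment} are orthonormal under uniform input. Their coefficients are nonnegative and sum to at most one. Hence $\E M_\omega^2$ is at most the largest coefficient.

Replace $(p_I,p_D,p_T)$ by $(p_I\zeta,p_Dz,p_Tz\zeta)$, where $z=1/\varphi(\zeta)$. These probabilities again sum to one. Every path with $m$ inputs and $n$ outputs has its probability multiplied by $z^m\zeta^n$, so the coefficients are unchanged. The new mean output length per input is $\zeta\varphi'(\zeta)/\varphi(\zeta)$, which is strictly increasing in $\zeta$. We can therefore choose $\zeta=1+o(1)$ to make it $n/m$.

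The tilted length laws have uniformly exponential tails and uniformly positive mass on two consecutive integers. The local central limit theorem gives $R_n(m)\ge c/\sqrt m$ for the tilted channel. The bound on the maximum in Lemma~\ref{lem:smooth} is uniform for the same reason. Each coefficient is thus at most $C^{r+1}\sqrt m\prod_{a=0}^r(g_a+1)^{-1/2}$. A largest gap has $g_a+1\ge(n+1)/(r+1)$, so its factor cancels $\sqrt m$ at a cost absorbed in $C^r$. Summing over the characters, the index of a largest gap, and the other $r$ gaps proves the second assertion.
\end{proof}

\section{Construction of the filters}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
With $a(\zeta)=\sum_ga_g\zeta^g$, the generating function of $\sum_ga_gP_g$ is $\vartheta(z)a(\psi(z))$. We must therefore compose with $\psi^{-1}(\zeta)=(\zeta-p_I)/(p_T+p_D\zeta)$.

For (a), put $\nu=1+\lceil4p_I/(1-p_I)^2\rceil$ and
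\[
 \kappa(\zeta)=\frac{p_T+p_D\zeta}{1-p_I}\Bigl(\frac{1+\zeta}2\Bigr)^\nu,\qquad
 \sigma(\zeta)=\frac{\zeta-p_I}{1-p_I}\Bigl(\frac{1+\zeta}2\Bigr)^\nu .
\]
Then $\sigma(\psi(z))=z\kappa(\psi(z))$, and $\kappa$ is a probability generating function. Thus $\vartheta(z)\kappa(\psi(z))^D/\vartheta(1)$ is the law of a sum of $D+1$ independent variables with positive means and exponential tails. Let $d_D$ be the integer part of its mean, and let $h_D$ be this law translated by $-d_D$. Chernoff's bound with parameter $c/\sqrt D$ gives the tail estimate.

Given $f$, put $\widetilde f_i=f(d_D+i)/\vartheta(1)$ and $a=\sum_{i=0}^D\widetilde f_i\sigma^i\kappa^{D-i}$. This polynomial has degree at most $(\nu+1)D$, and substitution gives $\sum_ga_gP_g=h_D*f$ exactly. For $\zeta=e^{\mathrm i\theta}$,
\[
 |\sigma(\zeta)|^2=\Bigl(1+\frac{4p_I\sin^2(\theta/2)}{(1-p_I)^2}\Bigr)\bigl(1-\sin^2(\theta/2)\bigr)^\nu\le1,
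 \qquad\kappa(\zeta)=\sigma(\zeta)\varphi(\overline\zeta).
\]
Consequently $|a(\zeta)|\le|\sum_i\widetilde f_i\varphi(\overline\zeta)^{D-i}|$ on the unit circle. The coefficient of $\zeta^g$ in $\varphi(\zeta)^i$ is $R_g(i)$. We have $\sum_gR_g(i)=1$. We also have $\sum_iR_g(i)\le1/(1-p_D)$, because each input leaves the output length unchanged with probability $p_D$. Parseval's identity and Schur's test give $\|a\|^2\le\|\widetilde f\|^2/(1-p_D)$.

For (b), note that $f/\vartheta$ is a polynomial of degree at most $D+1$. Fix $1<r_1<r_2$ with $p_Dr_2<1$. The map $\psi$ sends $|z|\le r_2$ bijectively onto a closed disc with real center. It sends $|z|\le r_1$ into a strictly smaller concentric disc. The function $(f/\vartheta)\circ\psi^{-1}$ is analytic on the larger disc and is bounded there by $e^{CD}\|f\|$.

Let $a$ be its Taylor polynomial at the center, of degree $C'D$ for a sufficiently large constant $C'$. Then $|\vartheta(z)a(\psi(z))-f(z)|\le e^{-D}\|f\|$ on $|z|=r_1$. Cauchy's estimates give the $\ell^1$ error bound. They also bound the Taylor coefficients, and expansion about zero gives $\|a\|\le e^{CD}\|f\|$ after increasing $C$.
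\end{proof}

\end{document}
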